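# On the Price of Converting Regret into Sample Complexity for Infinite-horizon Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a class of discounted MDPs that can be learned with low regret can also be learned with low sample complexity of exploration. Let $H=1/(1-\gamma)$, and suppose that regret $H\sqrt{DK}$ is achievable over $K$ episodes from any given initial state. We convert any such guarantee into an agent that needs no resets. For fixed $\gamma$ and $\epsilon$, its number of $\epsilon$-suboptimal steps is $\widetilde O(D^{\kappa^*})$ times the metric entropy of the class, where

$$\kappa^*=\sup_{x\ge1/\gamma}\frac{\log\big(\gamma+\gamma(x-1)H/\epsilon\big)}{\log x}.$$

No further structure is assumed. We prove that this exponent is optimal for every $\gamma\in(0,1)$ and every nontrivial $\epsilon$. For long horizons at a fixed relative accuracy, it tends to $H/\epsilon$. We also give deterministic two-action classes with $D=4$ whose sample complexity is exponential in $H$ and superpolynomial in $1/\epsilon$. Finally, we show that the conversion can be neither deterministic nor uniform-PAC with a polynomial rate.

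## 1. Introduction

Reinforcement learning (RL) theory has two standard measures of exploration. Regret adds up the losses of an agent. The sample complexity of exploration (Kakade, 2003) counts the steps of one infinite trajectory at which the agent is more than $\epsilon$ from optimal. For episodic problems, regret is understood in great generality (Jiang et al., 2017; Du et al., 2021; Foster et al., 2021). For discounted Markov decision processes (MDPs), sample complexity bounds have mostly been proved for one model class at a time.

Chen et al. (2022) pointed to the obstacle. When all episodes share an initial state, a regret bound yields a PAC bound. In discounted MDPs this step fails, since a low-regret algorithm may make large errors infinitely often. They therefore redesigned the UCLK algorithm (Zhou et al., 2021) for linear kernel MDPs and obtained a sample complexity close to what its regret suggests. The two measures are similarly close for tabular MDPs. These examples leave open whether the obstacle lies in particular algorithms or in the learning problem:

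*If a class of discounted MDPs can be learned with low regret, how large can its sample complexity be?*

We determine the answer up to logarithmic factors. Call a class $D$-learnable if regret $H\sqrt{DK}$ is achievable over $K$ episodes from each fixed initial state. Our contributions are the following.

- We give a black-box conversion from regret to sample complexity. For a finite $D$-learnable class $\mathcal P$ and fixed $\gamma,\epsilon$, it makes $\widetilde O(D^{\kappa^*}\log|\mathcal P|)$ mistakes. For infinite classes, a covering number replaces $|\mathcal P|$. The main device is a rule that abandons an exploration plan at random, just often enough to stay near-optimal in the middle of the plan.
- We construct $D$-learnable classes of size polynomial in $D$ on which every agent makes $\Omega(D^{\kappa^*})$ mistakes. The exponent exceeds one at every nontrivial accuracy. For $\gamma=0.99$ and $\epsilon$ equal to a tenth of the value range, it exceeds $8.5$.
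- We give $4$-learnable classes of deterministic two-action MDPs that require $\exp(\Omega(H\log^2(1/\epsilon)))$ mistakes for small $\epsilon$. Thus polynomial regret does not imply polynomial sample complexity, even if the algorithm may be changed.
- We show that deterministic agents, and uniform-PAC agents with a polynomial rate, can need a nearly linear dependence on $|\mathcal P|$ when $D=4$.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 describes the conversion, Section 5 states the results, and Section 6 gives the key lemmas. Section 7 concludes. Complete proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. For distributions $p,p'$ on a countable set, $\mathrm{TV}(p,p')$ is the total variation distance, $pf$ is the mean of $f$ under $p$, and

$$\chi(p,p')=\sum_y\frac{(p(y)-p'(y))^2}{p(y)+p'(y)}$$

is the triangular discrimination. We set $0/0=0$. The notation $\widetilde O$ hides logarithmic factors.

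## 2. Related Work

### 2.1. Sample Complexity in Discounted MDPs

Polynomial bounds are known for tabular MDPs (Kakade, 2003; Lattimore & Hutter, 2012), KWIK-learnable classes (Li et al., 2011), and linear kernel MDPs (Chen et al., 2022). For an arbitrary finite class, Lattimore et al. (2013) proved a bound of order $|\mathcal P|H^3/\epsilon^2$ up to logarithmic factors. Our upper bound is logarithmic in $|\mathcal P|$ and assumes only that low regret is achievable.

The closest algorithm to ours is that of Cohen et al. (2019). It interrupts a Bayes-optimal policy with randomly started exploration phases and is asymptotically optimal. We use the same overall structure. The rule for abandoning a phase, which yields the sharp exponent, is new to our knowledge.

### 2.2. Relations between Regret and PAC Guarantees

With a fixed initial state, a random iterate of a low-regret algorithm is near-optimal (Jin et al., 2018). Dann et al. (2017) showed that the regret and PAC guarantees of a given algorithm need not convert into each other, and introduced uniform-PAC bounds. These were extended to linear function approximation by He et al. (2021) and to bounded eluder dimension by Wu et al. (2023). Liu & Su (2020) introduced a regret for discounted MDPs and related it to sample complexity. We compare the best guarantees achievable for a class, allowing different algorithms for the two measures.

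Several of our tools come from elsewhere. Running an algorithm on a reference model is the argument behind lower bounds based on the decision-estimation coefficient (Foster et al., 2021; 2023). Our forecaster combines sleeping experts (Freund et al., 1997) with the fixed-point idea of defensive forecasting (Vovk et al., 2005). Lemma C.1(c) is a version of the subadditivity of Hellinger distance (Jayram, 2009). Hiding one special context among many is familiar from apple tasting (Helmbold et al., 2000). The term "trembling hand" is from Selten (1975).

## 3. Preliminaries

An MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, a discount factor $\gamma\in(0,1)$ and a known reward $r:\mathcal S\times\mathcal A\to[0,1]$. Its transition kernel $P$ is an unknown member of a known class $\mathcal P$. Let $H=1/(1-\gamma)$, let $V^*,Q^*$ be the optimal value functions, and let $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$.

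An agent maps each history $h_t=(s_1,a_1,\dots,s_t)$ to a distribution over actions. An agent with private random memory is identified with its conditional action distributions. Write $\mathbb E_t=\mathbb E[\,\cdot\mid h_t]$ and

$$V_t^\pi=\mathbb E_t\sum_{k\ge0}\gamma^kr(s_{t+k},a_{t+k}),\qquad \Delta_t=V^*(s_t)-V^\pi_t .$$

The Bellman equations give

$$\Delta_t=\mathbb E_t\big[\mathrm{gap}(s_t,a_t)+\gamma\Delta_{t+1}\big].\tag{3.1}$$

**Definition 3.1 (Sample complexity).** A step with $\Delta_t>\epsilon$ is an *$\epsilon$-mistake*, and $N_\epsilon$ is the total number of such steps. A bound on $N_\epsilon$ is *uniform-PAC* if one agent satisfies it for all $\epsilon>0$ simultaneously with probability at least $1-\delta$.

This is the criterion of Chen et al. (2022), with randomized agents allowed. Only $\epsilon<\gamma H$ is of interest, because maximizing the immediate reward is always $\gamma H$-optimal.

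An *episode* from $s$ runs a deterministic history-dependent policy $\pi$ for steps $k=0,1,\dots$. After each observed transition, it ends with probability $1-\gamma$. Step $k$ is thus executed with probability $\gamma^k$, and the expected total reward is $V^\pi(s)$.

**Definition 3.2 (Learnability in regret).** Let $D\ge1$. The class $\mathcal P$ is *$D$-learnable* if for every $s$ and $K$ there is a possibly randomized algorithm that runs $K$ episodes from $s$, with policies $\pi_1,\dots,\pi_K$, and satisfies

$$\mathbb E\sum_{k=1}^K\big(V^*(s)-V^{\pi_k}(s)\big)\le H\sqrt{DK}\qquad\text{for all }P\in\mathcal P .$$

**Remark 3.3.** A bound on the single-trajectory regret $\sum_{t\le T}\Delta_t$ is too weak a hypothesis, because it ignores rare decisions. Finding one good action among $A$, at a state that recurs every $A^2$ steps, costs $O(H^2\sqrt T)$ regret but $\Omega(A)$ mistakes. Definition 3.2 excludes this trivial separation. The classes in our lower bounds have low regret in both senses (Remark A.3).

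Let $\mathcal N(\zeta)$ be the least number of kernels needed to approximate every member of $\mathcal P$ within total variation $\zeta$, uniformly over $(s,a)$. We assume it is finite. Always $\mathcal N(\zeta)\le|\mathcal P|$. For any subset of a $d$-dimensional linear kernel class, a volume argument gives $\mathcal N(\zeta)\le(1+2/\zeta)^d$.

For $\eta\in(0,1)$, define

$$\kappa(\gamma,\eta)=\sup_{x\ge1/\gamma}\frac{\log\big(\gamma+\gamma(x-1)/\eta\big)}{\log x},\qquad \kappa^*=\kappa(\gamma,\epsilon/H).\tag{3.2}$$

## 4. Proposed Algorithm

The agent keeps a forecast of the transitions and usually acts optimally for that forecast. Occasionally it starts a *plan* that tests the forecast.

> **Algorithm 1: Trembling-Hand Conversion**
>
> **Require:** the algorithms of Definition 3.2; parameters $\beta,\eta,\rho,\zeta,K$.
>
> 1. Start with no plan.
> 2. **for** $t=1,2,\dots$ **do**
> 3. &emsp;Compute the forecast values $\bar V(h_t)$ and $\bar Q(h_t,\cdot)$.
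> 4. &emsp;With probability $\rho$, draw a new plan from $\nu(h_t)$ and start it at $s_t$, replacing any current plan.
> 5. &emsp;If there is a plan, let $a$ be the action it proposes. With probability $\alpha(h_t,a)$ set $a_t=a$. Otherwise discard the plan.
> 6. &emsp;If there is now no plan, choose $a_t\in\arg\max_a\bar Q(h_t,a)$.
> 7. &emsp;Observe $s_{t+1}$ and update the weights by (4.2).

### 4.1. Forecasting (Lines 3 and 7)

Fix a $\zeta$-cover $P^1,\dots,P^J$ with $J=\mathcal N(\zeta)$, and start from weights $w_j=1/J$. Consider a history $h$ ending in $s$ and an action $a$, and write $p_j=P^j(\cdot|s,a)$. The forecast $\bar p=\bar P(\cdot|h,a)$ is a mixture of the $p_j$ satisfying

$$\sum_jw_j\psi_j\,(p_j-\bar p)=0,\qquad \psi_j=\min\Big\{1,\Big(\frac{\chi(p_j,\bar p)}{60\zeta}-1\Big)_+\Big\}.\tag{4.1}$$

Such a mixture exists by Lemma 6.1, and we fix one for each $(h,a)$. After observing $s'$, the weights become

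$$w_j\leftarrow w_j\Big(1+\frac{\psi_j}{4}\phi_j(s')\Big),\qquad \phi_j=\frac{p_j-\bar p}{p_j+\bar p}.\tag{4.2}$$

Kernels close to the forecast keep their weight. This stops the approximation error from accumulating over infinite time.

The forecast $\bar P$ defines an MDP whose states are histories. Let $\bar V(h)$ and $\bar Q(h,a)$ be its optimal value functions.

### 4.2. Choosing a Plan (Line 4)

For a history $h$ ending in $s$, simulate the $K$-episode algorithm for $s$, generating every episode from $\bar P$ started at $h$. The algorithm is extended arbitrarily to observations that are impossible in $\mathcal P$. Let $\nu(h)$ be the law of the policy it uses in a uniformly random episode. The simulation uses no real samples.

### 4.3. Execution (Lines 5 and 6)

Define

$$v(h)=\beta+\frac{\bar V(h)}H,\qquad u(h,a)=\frac{\beta+\bar Q(h,a)/H}{v(h)},\qquad \alpha(h,a)=\frac{\eta}{1-(1-\eta)u(h,a)} .$$

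Then $u\in(0,1]$ and $\alpha\in[\eta,1]$. The acceptance probability $\alpha$ solves

$$\alpha\,(1-\eta)uv+(1-\alpha)\,v=(1-\eta)v.\tag{4.3}$$

If continuing the plan secures a $1-\eta$ fraction of the action's value, and abandoning it secures the full value, then the agent secures a $1-\eta$ fraction of the state's value. The guarantee therefore reproduces itself at every step of the plan.

## 5. Main Results

**Theorem 5.1.** Let $\mathcal P$ be $D$-learnable, $\epsilon\in(0,H)$ and $0<\beta\le\epsilon/(10H)$. Set

$$\eta=\frac\epsilon H-9\beta,\quad K=\Big\lceil\frac D{\beta^2}\Big\rceil,\quad L=\log\frac{72D}{\beta^5},\quad\rho=\frac\beta{HL},$$

$$G=\frac{H^2L^2}{\beta}\Big(\frac{72D}{\beta^5}\Big)^{\kappa(\gamma,\eta)},\qquad\zeta=\frac1{250G}.$$

For every $P\in\mathcal P$, every initial state and every $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,

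$$N_\epsilon\le192\,G\,\log\frac{2\mathcal N(\zeta)}\delta\,\Big\lceil\log_2\frac2\delta\Big\rceil .$$

**Corollary 5.2.** There is a constant $C=C(\gamma,\epsilon)$ and a choice of $\beta$ for which $G\le CD^{\kappa^*}\log^C(eD)$. In particular, for fixed $\gamma,\epsilon,\delta$, every finite $D$-learnable class has sample complexity $\widetilde O(D^{\kappa^*}\log|\mathcal P|)$.

The exponent cannot be lowered.

**Theorem 5.3.** Fix $\gamma\in(0,1)$ and $\epsilon\in(0,\gamma H)$. There are constants $c_1,C_1>0$, depending only on $\gamma$ and $\epsilon$, such that for every $D\ge C_1$ there is a $D$-learnable class of at most $C_1D^{2\kappa^*}$ MDPs with the following property. Every agent has, on some member of the class,

$$N_\epsilon\ge c_1D^{\kappa^*}$$

with probability greater than $1/4$.

**Remark 5.4.** By Lemma C.2, we have $\kappa^*>1$ throughout this range, and

$$\frac{\log(\gamma+1/\epsilon)}{\log(1/\gamma)}\le\kappa^*\le1+\frac{\log(\gamma+1/\epsilon)}{\log(1/\gamma)} .$$

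As $\gamma\to1$ with $\epsilon/H$ fixed, $\kappa^*\to H/\epsilon$. These results concern the worst class with a given regret. Particular classes, such as the full linear kernel class, admit much smaller bounds.

The next theorem keeps the regret constant fixed and lets $H$ and $\epsilon$ vary.

**Theorem 5.5.** There is an absolute constant $c_0>0$ with the following property. Let $\gamma\ge1/2$, $0<\epsilon\le c_0H$ and

$$\Psi=H\log(1+1/\epsilon)\log(2+1/\epsilon).$$

There is a $4$-learnable class of deterministic two-action MDPs with $\log|\mathcal P|\le\Psi$ such that every agent has, on some member, $N_\epsilon\ge e^{c_0\Psi}$ with probability greater than $1/4$.

**Remark 5.6.** If also $\epsilon\le1/H$, Theorem 5.1 with $D=4$ and $\beta=\epsilon/(18H)$ gives $G=e^{O(\Psi)}$. In that range the worst-case price is therefore $\exp(\Theta(H\log^2(1/\epsilon)))$. The hard MDPs are linear kernel MDPs with a $1$-sparse parameter: take the members of the class as the features.

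Our last result shows that randomization and a target accuracy are both needed.

**Theorem 5.7.** Fix $\gamma\in(0,1)$. In each of the following cases, for all sufficiently large $d$, there is a $4$-learnable class of $d$ deterministic two-action MDPs with the stated property.

(a) Given $\epsilon<\gamma^2/4$: every deterministic agent has $N_\epsilon\ge d/17$ on some member.

(b) Given $a>0$ and $\tau\in(0,1)$: no agent has the uniform-PAC bound $N_\epsilon\le d^{\tau}(H/\epsilon)^a$ with $\delta=1/4$ on all members.

## 6. Proof Sketch of the Main Results

Fix the true kernel $P\in\mathcal P$ and the parameters of Theorem 5.1, and write $\kappa=\kappa(\gamma,\eta)$. Put

$$n=\Big\lfloor\frac L{\log(1/\gamma)}\Big\rfloor,\qquad\chi_t=\chi\big(P(\cdot|s_t,a_t),\bar P(\cdot|h_t,a_t)\big),\qquad Y_t=\mathbb E_t\sum_{k=0}^n\chi_{t+k}.$$

Note that $n\le HL$ and $\gamma^{n+1}\le e^{-L}$. Let $P^\pi_h$ and $\bar P^\pi_h$ be the laws of an episode of $\pi$ started at $h$ under $P$ and $\bar P$. Define

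$$\mathcal I(h)=\mathbb E_{\pi\sim\nu(h)}\,\chi(P_h^\pi,\bar P_h^\pi).$$

**Lemma 6.1.** Equation (4.1) has a solution. Moreover, there is a function $\Phi_t\ge0$ of $h_t$ such that $\Phi_1=\log J$, the process $e^{\Phi_t}$ is a supermartingale, and

$$\mathbb E_t\chi_t\le124\zeta+32(\Phi_t-\mathbb E_t\Phi_{t+1}).$$

Thus forecast errors above the resolution of the cover have a finite total budget.

**Lemma 6.2.** For every history $h$ ending in $s$,

$$\big(V^*(s)-\bar V(h)\big)/H\le2\beta+3K\mathcal I(h)/\beta .$$

If the forecast underestimates the optimal value, a completed plan would detect it.

**Lemma 6.3.** At every step, $\big(\bar V(h_t)-V_t^\pi\big)/H\le\eta+4\beta+(H/\beta)Y_t$.

The agent nearly attains the forecast value unless forecast errors are imminent.

**Lemma 6.4.** At every step,

$$\mathcal I(h_t)\le\frac{12e^{-L}}\beta+\frac{8e^{(\kappa-1)L}}{\rho\eta}\,Y_t .$$

Abandoning plans loses only a factor of about $D^{\kappa-1}$ in information.

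For the lower bounds, an *$(n,c,q)$-tower* is a sequence of states $z_0,\dots,z_n$ with an action *climb*. Here $n$ is any positive integer. For $j<n$, climbing at $z_j$ has gap at least $c$ and leads to $z_{j+1}$ with probability $q$, and no other action leads there. An ascent from $z_0$ to $z_n$ is *$\epsilon$-clean* if none of its $n$ steps is an $\epsilon$-mistake.

**Lemma 6.5.** For any agent, any history ending in $z_0$ and any $k\in[n]$, the conditional probability of an $\epsilon$-clean ascent is at most

$$\frac{\epsilon}{cH(1-\gamma^k)}\Big(\gamma+\frac c{q\epsilon}\Big)^{-(n-k)} .$$

*Proof sketch of Theorems 5.1 and 5.3.* By Lemmas 6.2 and 6.3, a mistake means either that forecast errors are imminent or that a completed plan would gain information of order $1/D$. By Lemma 6.4, the agent then gains information of order $D^{-\kappa}$. Lemma 6.1 bounds how often this can happen.

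For the lower bound, we hide a valuable action in one of many contexts and display its name at the top of that context's tower. A regret minimizer occasionally commits to climbing. An agent with few mistakes must climb cleanly in almost all contexts. By Lemma 6.5 it then rarely reaches the top, and it misses the valuable action many times. Optimizing $q$ gives (3.2), with $x=1/(\gamma q)$. □

## 7. Conclusions

Every class of discounted MDPs with low episodic regret and finite metric entropy has finite sample complexity of exploration, and the optimal exponent of the conversion is $\kappa^*$. The exponent is large because the agent must remain near-optimal even halfway through an experiment. Our results are statistical: Algorithm 1 enumerates a cover and plans over histories. It remains open to implement the conversion efficiently, and to characterize the classes whose sample complexity is polynomial in all parameters.

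## A. Proof of the Main Results

### A.1. Proof of Theorem 5.1 and Corollary 5.2

Let $\Lambda=HLe^{\kappa L}$. We have $\beta\le\eta$, and $K\le2D/\beta^2$ gives $e^L\ge36K/\beta^3$. Substituting Lemma 6.4 into Lemma 6.2,

$$\frac{V^*(s_t)-\bar V(h_t)}H\le3\beta+\frac{24K}{\beta}\cdot\frac{HL\,e^{(\kappa-1)L}}{\beta\eta}\,Y_t\le3\beta+\frac23\Lambda Y_t .$$

Since $\kappa\ge1$, we have $H/\beta\le\Lambda/3$. Adding Lemma 6.3 gives

$$\Delta_t/H\le\eta+7\beta+\Lambda Y_t .$$

Let $X_t=\Phi_t-\mathbb E_t\Phi_{t+n+1}$. Lemma 6.1 gives $Y_t\le124(n+1)\zeta+32X_t$. Also $(n+1)\Lambda\le2HL\Lambda=2\beta G$. By the choice of $\zeta$,

$$\Delta_t/H\le\eta+8\beta+32\Lambda X_t .$$

As $\epsilon/H=\eta+9\beta$, every $\epsilon$-mistake has $X_t>\beta/(32\Lambda)$. By Lemma C.3, all $X_t$ are nonnegative, and with probability at least $1-\delta$,

$$N_\epsilon\le\frac{32\Lambda}\beta\cdot3(n+1)\log\frac{2J}\delta\Big\lceil\log_2\frac2\delta\Big\rceil\le192\,G\log\frac{2J}\delta\Big\lceil\log_2\frac2\delta\Big\rceil .$$

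For the corollary, take $\beta=\epsilon/(18H\log(eD))$. Lemma C.2(c) gives $\kappa\le\kappa^*+H/\log(eD)$, so $D^\kappa\le e^HD^{\kappa^*}$. For fixed $\gamma$ and $\epsilon$, the other factors of $G$ are bounded by a constant times a power of $\log(eD)$. □

### A.2. Cyclic Classes

All the hard classes have the following properties.

**(C1)** Time is divided into cycles of $m$ steps. A state records a context in $[B]$, the time within the cycle, and a position. Each cycle starts at the *root* of its context. Contexts follow one another in cyclic order, whatever the actions. The trajectory starts at a root.

**(C2)** Under a base kernel $P_0$, each context contains an $(n,c,q)$-tower whose top $z_n$ can be reached from the root only by an ascent from $z_0$.

**(C3)** For $i,b\in[B]$, the kernel $P_{i,b}$ differs from $P_0$ only in context $i$: at the top, and possibly at the root under an action named $b$. Taking a state-action pair where they differ is a *discovery*.

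**(C4)** Under $P_{i,b}$, a visit to the root of context $i$ is an $\epsilon$-mistake whenever the conditional probability of a discovery in that cycle is at most $\xi$.

By (C1), gaps can be computed from the rewards of the current cycle alone, and $\Delta_t$ is at least the suboptimality within that cycle.

**Lemma A.1.** Fix an agent and $\epsilon'>0$. Suppose that under $P_0$ the conditional probability of an $\epsilon'$-clean ascent is always at most $g$. If $N_{\epsilon'}\le B/16$ with probability at least $3/4$ under $P_0$, then under some $P_{i,b}$, with probability at least $3/8$,

$$N_\epsilon\ge\frac{\min\{B,1/g\}}{16}-1-\frac8\xi.\tag{A.1}$$

Consequently, when $\epsilon'=\epsilon$, (A.1) holds with probability greater than $1/4$ on some member of the class, with no assumption on $N_{\epsilon'}$.

*Proof.* Let $R=\lfloor\min\{B,1/g\}/16\rfloor$. Run the agent on $P_0$ and draw $(i,b)$ uniformly and independently. A discovery in the first $R$ cycles of context $i$ requires one of four events:

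- $N_{\epsilon'}>B/16$, which has probability at most $1/4$.
- $N_{\epsilon'}\le B/16$ and context $i$ contains an $\epsilon'$-mistake, which has probability at most $1/16$.
- One of these cycles contains a clean ascent, which has probability at most $Rg\le1/16$.
- Action $b$ is taken at one of these $R$ roots, which has probability at most $R/B\le1/16$.

Hence for some $(i,b)$, a discovery in these cycles has probability at most $1/2$. The same is true under $P_{i,b}$, since the two laws agree until the first discovery.

Work under $P_{i,b}$. Let $f_k$ be the conditional probability, at the start of the $k$-th cycle of context $i$, that the first discovery occurs in that cycle. Then $\mathbb E\sum_kf_k\le1$. With probability at least $1/2-1/8$, there is no discovery in the $R$ cycles and $\sum_kf_k\le8$. On this event, at most $8/\xi$ of the cycles have $f_k>\xi$. By (C4), each of the others starts with a mistake.

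For the last claim, if the assumption on $N_\epsilon$ fails, then $P_0$ itself is the required member. □

**Lemma A.2.** Let $\pi_0$ be optimal for $P_0$, let $\pi_1$ always climb, and let $\omega\in(0,1]$. Suppose that under every $P_{i,b}$ and from every state $s$, an episode of $\pi_1$ observes a transition that identifies the kernel with probability at least $\omega\,(V^*(s)-V^{\pi_0}(s))/H$. Then the class is $(4/\omega)$-learnable. The same regret bound holds if an adversary chooses each initial state.

*Proof.* If $K\omega<1$, the trivial bound $HK$ suffices. Otherwise let $\sigma=(K\omega)^{-1/2}$. Until the kernel is identified, use $\pi_1$ with probability $\sigma$ and $\pi_0$ otherwise. Afterwards act optimally.

The conditional expected regret of episode $k$ is at most $\sigma H+Hf_k/(\sigma\omega)$, where $f_k$ is the conditional probability that identification first occurs in that episode. Since $\mathbb E\sum_kf_k\le1$, the total is at most $\sigma HK+H/(\sigma\omega)=2H\sqrt{K/\omega}$. □

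Below, a *good* position pays $1$ at every remaining step of the cycle, and a *bad* position pays $0$. We write $H_l=H(1-\gamma^l)$.

### A.3. Proof of Theorem 5.3

By Lemma C.2(b), some $x\ge1/\gamma$ attains the supremum defining $\kappa^*$. Put $q=1/(\gamma x)$. Choose $\xi\in(0,1)$ with $(1-\xi)^3\gamma H>\epsilon$. Let $n$ be the largest integer with $4x^n/(\gamma\xi)\le D$; it is positive for large $D$. Choose $m\ge n+3$ with $\gamma^{m-n}\le\min\{\xi,1/(2n)\}$.

**Construction.** The actions are $[B]\cup\{\text{climb}\}$. Under $P_0$, every context behaves as follows.

- At the root, the reward is $0$. Climbing leads to $z_0$ with probability $\xi$ and otherwise to the bad position. Every other action leads to the bad position.
- At $z_j$ with $j<n$, climbing pays $0$. It leads to $z_{j+1}$ with probability $q$ and otherwise to the bad position. Every other action pays $1$ and leads to the good position.
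- At $z_n$, every action pays $1$ and leads to the good position.

The kernel $P_{i,b}$ makes two changes in context $i$. Action $b$ at the root leads to the good position, and $z_n$ leads to a copy of the good position labelled $b$.

**Regret.** Let $l$ be the number of steps from $s$ to the next visit to the root of context $i$, with $l=0$ if $s$ is that root. Under $P_{i,b}$, the policy $\pi_0$ has a nonzero gap only at that root, so $V^*(s)-V^{\pi_0}(s)\le H\gamma^l$. An episode of $\pi_1$ sees the transition to the label with probability at least $\gamma^{l+n+1}\xi q^n$. Lemma A.2 applies with $\omega=\gamma\xi x^{-n}$, so the class is $D$-learnable.

**Mistakes.** Under $P_{i,b}$, action $b$ at the root of context $i$ has within-cycle value $\gamma H_{m-1}$. Every other action has at most $\xi$ times that value. If $b$ is played with probability at most $\xi$, then $\Delta_t\ge(1-\xi)^3\gamma H>\epsilon$. This proves (C4).

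At $z_j$ with $j<n$, some number $l\ge m-n$ of steps remain. The gap of climbing is

$$H_l-\gamma qH_{l-1}\ge(1-\gamma q)H\Big(1-\frac1{2n}\Big)=:c\ge\frac12 .$$

Since $(1-\gamma q)/q=\gamma(x-1)$,

$$\gamma+\frac c{q\epsilon}\ge\Big(1-\frac1{2n}\Big)\Big(\gamma+\frac{\gamma(x-1)H}\epsilon\Big)=\Big(1-\frac1{2n}\Big)x^{\kappa^*}.$$

Lemma 6.5 with $k=1$ therefore allows $g=4\epsilon\,x^{-\kappa^*(n-1)}$. By the choice of $n$, the quantity $1/g$ lies between two positive constant multiples of $D^{\kappa^*}$. Take $B=\lceil1/g\rceil$. The class has $B^2+1$ members, and Lemma A.1 completes the proof. □

### A.4. Proof of Theorem 5.5

**Construction.** Given $n\ge1$, let $c=\gamma^{n+1}/4$ and $m=n+1+\lceil H\rceil$. Times within a cycle are $0,\dots,m-1$. The root is $z_0$, and the actions are *climb* and *exit*.

- At $z_j$ with $j<n$, climbing pays $0$ and leads to $z_{j+1}$.
- Exiting at $z_j$ leaves the tower. It pays $c$ at each of the times $j,\dots,n-1$ and $0$ for the rest of the cycle.
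- The top pays $0$ and leads to the bad position under $P_0$.

Under $P_i$, the top of context $i$ leads to the good position instead. We set $P_{i,b}=P_i$, so the class has $B+1$ members.

Under $P_0$, the gap of climbing is $cH_{n-j}-\gamma cH_{n-j-1}=c$, so each tower is an $(n,c,1)$-tower. Under $P_i$, a cycle of context $i$ that reaches the top earns

$$\gamma^{n+1}H_{\lceil H\rceil}\ge4(1-e^{-1})cH>2.5\,cH,$$

and any other cycle earns at most $cH$. Thus (C4) holds with $\xi=1/4$ whenever $\epsilon\le cH$.

**Regret.** Let $l$ be the first step at which $\pi_1$, started from $s$, is at the top of context $i$. No policy gets there earlier, so $V^*_{P_i}(s)\le V^*_{P_0}(s)+H\gamma^l$. The value of the always-exit policy $\pi_0$ under $P_i$ is at least $V^*_{P_0}(s)$. An episode of $\pi_1$ identifies $P_i$ with probability at least $\gamma^l$. Lemma A.2 with $\omega=1$ shows that the class is $4$-learnable for all $n$ and $B$.

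**Mistakes.** Assume $\gamma\ge1/2$ and $\epsilon\le H/256$. Let $\theta=\min\{\sqrt\epsilon,1/16\}$, and let $n$ be the largest even integer with $\gamma^n\ge\theta$. Then

$$\gamma^n<4\theta\le\sqrt\theta\le1/4,\qquad c\ge\theta/8,\qquad \epsilon\le\theta H/16\le cH/2 .$$

Using $\log(1/\gamma)\le2/H$,

$$n\ge\frac H4\log\frac1\theta\ge\frac H{16}\log\Big(2+\frac1\epsilon\Big).$$

Apply Lemma 6.5 with $k=n/2$. Its prefactor is at most $1$. Since $c/\epsilon\ge2/H$, its base satisfies

$$\log\Big(\gamma+\frac c\epsilon\Big)\ge\log\Big(1+\frac\theta{16\epsilon}\Big)\ge\frac1{256}\log\Big(1+\frac1\epsilon\Big).$$

The last step uses $\theta/\epsilon=\min\{\epsilon^{-1/2},1/(16\epsilon)\}$ and concavity of the logarithm.

We may therefore take $g=\exp(-2^{-13}\Psi)$ and $B=\lceil1/g\rceil$. Lemma A.1 gives $N_\epsilon\ge1/(16g)-33$. Finally, $\Psi\ge\log2\cdot\log(1+H/\epsilon)$ is large when $c_0$ is small, so both claimed bounds follow. □

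### A.5. Proof of Theorem 5.7

Use the construction of Section A.4 with $B=d-1$. The verification of (C4) and of $4$-learnability there holds for every $\gamma$.

(a) Take $n=1$, so that $c=\gamma^2/4>\epsilon$. Under $P_0$, every climb by a deterministic agent is a mistake, so Lemma A.1 applies with $g=0$. It gives $N_\epsilon\ge B/16-33\ge d/17$ for large $d$.

(b) Fix an integer $n>a/(1-\tau)$, and suppose such an agent exists. Let $\epsilon'=H(16d^\tau/B)^{1/a}$. The assumed bound gives $N_{\epsilon'}\le B/16$ with probability at least $3/4$. Lemma 6.5 with $k=1$ allows $g=(\epsilon'/c)^n$, which is at most $1/B$ for large $d$.

By Lemma A.1, some member has $N_{cH}\ge B/16-33$ with probability at least $3/8$. For large $d$ this exceeds the assumed bound $d^\tau c^{-a}$, a contradiction. □

**Remark A.3.** Both constructions also have low regret along one trajectory. Use $\pi_1$ in each cycle with probability $\sigma$, and $\pi_0$ otherwise, until the kernel is identified. Cycles using $\pi_0$ incur a gap only at the special root. In expectation there are at most $1/(\sigma\omega)$ visits to it before identification. By (3.1),

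$$\mathbb E\sum_{t\le T}\Delta_t\le\sigma H^2T+H^2/(\sigma\omega).$$

Tuning $\sigma$, or using the trivial bound $HT$ when $T\omega<1$, gives regret at most $H^2\sqrt{DT}$.

## B. Proof of Lemmas in Section 6

### B.1. Proof of Lemma 6.1

**Existence.** For $\lambda$ in the simplex on $[J]$, let $\bar p=\sum_j\lambda_jp_j$ and $y_j=w_j\psi_j$. The map $\lambda\mapsto(\lambda+y)/(1+\|y\|_1)$ is continuous and preserves the simplex. By Brouwer's theorem it has a fixed point. There $y=\|y\|_1\lambda$, which implies (4.1).

**Total weight.** If $\bar p(s')>0$, then $\phi_j(s')\le(p_j(s')-\bar p(s'))/(2\bar p(s'))$, so (4.1) gives $\sum_jw_j\psi_j\phi_j(s')\le0$. If $\bar p(s')=0$, then (4.1) forces $p_j(s')=0$ whenever $\psi_j>0$, and no weight changes. Thus the total weight never exceeds $1$.

**Drift.** Fix $j$ such that $P^j$ is within $\zeta$ of $P$, and let $\Phi_t=\log(1/w_j)\ge0$ at time $t$. Write $p=P(\cdot|s_t,a_t)$ and $z=\chi(p_j,\bar p)$. We have

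$$(p_j+\bar p)\phi_j=0,\qquad(p_j-\bar p)\phi_j=(p_j+\bar p)\phi_j^2=z .$$

Since $|\phi_j|\le1$, it follows that $p\phi_j\ge z/2-2\zeta$ and $p\phi_j^2\le z+\zeta$.

If $\psi_j>0$, then $\zeta<z/60$. Using $(1+y)^{-1}\le1-y+\frac43y^2$ for $y\ge-1/4$,

$$\mathbb E\big[e^{\Phi_{t+1}-\Phi_t}\mid h_t,a_t\big]\le1-\frac{\psi_j}4\Big(\frac z2-2\zeta-\frac{z+\zeta}3\Big)\le1-\frac{\psi_jz}{32}.$$

This also holds if $\psi_j=0$. So $e^{\Phi_t}$ is a supermartingale, and by Jensen's inequality the expected decrease of $\Phi_t$ is at least $\psi_jz/32$. Finally, $\psi_jz\ge z-120\zeta$, and $\chi_t\le z+4\zeta$ by Lemma C.1(b). □

### B.2. Proof of Lemma 6.2

Compare two runs of the $K$-episode algorithm: one on $P$ from $s$, and the simulated run on $\bar P$ from $h$. Condition on the algorithm's random seed and apply Lemma C.1(c), with whole episodes as the variables and expectations under the simulated run. Averaged over the seed, the discrimination between the runs is at most $4K\mathcal I(h)$. Their total variation distance is therefore at most $\sqrt{2K\mathcal I(h)}$.

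The quantity $\frac1K\sum_k(V^*(s)-V_P^{\pi_k}(s))$ lies in $[0,H]$ and has mean at most $\beta H$ in the first run. Hence

$$V^*(s)-\mathbb E_{\pi\sim\nu(h)}V_P^\pi(s)\le\beta H+H\sqrt{2K\mathcal I(h)} .$$

In any environment, the value of a policy equals $H$ times the expected reward at the last step of an episode. Therefore

$$V_P^\pi(s)\le\bar V(h)+H\,\mathrm{TV}(P_h^\pi,\bar P_h^\pi),$$

and the last distance has mean at most $\sqrt{\mathcal I(h)/2}$. Combining the two bounds,

$$\big(V^*(s)-\bar V(h)\big)/H\le\beta+3\sqrt{K\mathcal I(h)}\le2\beta+3K\mathcal I(h)/\beta .\qquad\square$$

### B.3. Proof of Lemma 6.3

Let $\tilde r=(1-\gamma)(\beta+r)$. Write $\bar Pv$ and $Pv$ for the means of $v(h,a,s')$ over the next state $s'$. The Bellman equation of the forecast reads

$$u(h,a)v(h)=\tilde r(s,a)+\gamma\bar Pv .\tag{B.1}$$

Since $v$ takes values in $[\beta,1+\beta]$, replacing $\bar Pv$ by $Pv$ at step $t$ costs at most $e_t:=\sqrt{\chi_t/2}$.

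Let $U_t=(1-\eta)v(h_t)$ if there is a plan just after Line 4 of step $t$, and let $U_t=v(h_t)$ otherwise. Condition on the history and the agent's memory at that moment. There are two possible outcomes of Lines 5 and 6.

- If the greedy action is played, then $u=1$, and the next step has a plan only with probability $\rho$. By (B.1), conditionally on this outcome,
$$v(h_t)\le\mathbb E[\tilde r_t+\gamma U_{t+1}+e_t]+2\rho .$$
- If a proposal $a$ is accepted, then $U_{t+1}\ge(1-\eta)v(h_{t+1})$. Conditionally on this outcome,
$$(1-\eta)u(h_t,a)v(h_t)\le\mathbb E[\tilde r_t+\gamma U_{t+1}+e_t].$$

Without a plan, only the first outcome occurs. With a plan, we average the two using (4.3). In both cases,

$$U_t\le\mathbb E[\tilde r_t+\gamma U_{t+1}+e_t]+2\rho .$$

Iterate $n+1$ times and take the conditional expectation given $h_t$:

$$(1-\eta)v(h_t)\le\beta+\frac{V_t^\pi}H+2\gamma^{n+1}+2\rho H+\mathbb E_t\sum_{k=0}^n\gamma^ke_{t+k}.$$

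The left side is at least $\bar V(h_t)/H-\eta$. Each of $2\gamma^{n+1}$ and $2\rho H$ is at most $\beta$. Finally, $e_t\le\beta/H+H\chi_t/\beta$, so the last term is at most $\beta+(H/\beta)Y_t$. □

### B.4. Proof of Lemma 6.4

Fix $h=h_t$ and a plan $\pi$. Along a trajectory of $\pi$ from $h$, let $h^k$ be the history at step $k$. Let $u_k$, $\alpha_k$ and $\chi^k$ be the values of $u$, $\alpha$ and the one-step discrimination at that step. Call step $k$ *shallow* if

$$k\le n\qquad\text{and}\qquad\sum_{j<k}\log(1/u_j)\le L .$$

The shallow steps form an initial segment. Let $E$ be the event that an episode executes a step that is not shallow.

**Step 1: $E$ is unlikely under the forecast.** Step $n+1$ is executed with probability $\gamma^{n+1}\le e^{-L}$. Next consider

$$Z_k=\mathbb 1\{\text{step }k\text{ is executed}\}\;v(h^k)\prod_{j<k}u_j^{-1}.$$

By (B.1), $\gamma\bar Pv\le uv$, so $Z_k$ is a nonnegative supermartingale under $\bar P_h^\pi$, with $Z_0\le2$. An executed step that violates the second condition has $Z_k\ge\beta e^L$. Ville's inequality gives

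$$\bar P_h^\pi(E)\le e^{-L}+2e^{-L}/\beta\le3e^{-L}/\beta .$$

**Step 2: shallow steps carry the information.** Stop the episode just before its first non-shallow step. Let $\chi_{\rm stop}$ be the discrimination between the two stopped laws.

Outcomes outside $E$ contribute equally to $\chi_{\rm stop}$ and to $\chi(P_h^\pi,\bar P_h^\pi)$. Outcomes in $E$ contribute at most $P_h^\pi(E)+\bar P_h^\pi(E)$ to the latter. They contribute at least $P_h^\pi(E)-3\bar P_h^\pi(E)$ to the former, because $(y-y')^2/(y+y')\ge y-3y'$. Hence

$$\chi(P_h^\pi,\bar P_h^\pi)\le\chi_{\rm stop}+4\bar P_h^\pi(E)\le4S(\pi)+12e^{-L}/\beta,\tag{B.2}$$

where

$$S(\pi)=\mathbb E_P^\pi\sum_k\gamma^k\,\mathbb 1\{k\text{ is shallow}\}\,\chi^k .$$

The expectation is over a trajectory of $\pi$ under $P$ with no termination. The last inequality of (B.2) uses Lemma C.1(c); the termination coins have the same law in both models and contribute nothing.

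**Step 3: the agent reaches shallow steps often enough.** We have $\log(1/\alpha_j)=F(\log(1/u_j))$, where

$$F(y)=\log\frac{1-(1-\eta)e^{-y}}\eta$$

is increasing and concave on $[0,\infty)$. Substituting $x=e^y$ in (3.2) gives

$$\kappa-1=\sup_{y\ge\log(1/\gamma)}\frac{F(y)+\log\gamma}y .\tag{B.3}$$

If $k\ge1$ is shallow, then $L/k\ge\log(1/\gamma)$. Jensen's inequality and (B.3) give

$$\sum_{j<k}\log\frac1{\alpha_j}\le kF(L/k)\le(\kappa-1)L+k\log\frac1\gamma .$$

Since $\alpha_k\ge\eta$ and $\kappa\ge1$, every shallow step $k\ge0$ satisfies

$$\prod_{j\le k}\alpha_j\ge\eta\,\gamma^ke^{-(\kappa-1)L}.$$

**Step 4: conclusion.** Whatever its memory, the agent starts a plan $\pi\sim\nu(h_t)$ at time $t$ with probability $\rho$. Along a given trajectory of $\pi$, it executes steps $0,\dots,k$ of that plan with probability $(1-\rho)^k\prod_{j\le k}\alpha_j$. For $k\le n$ we have $(1-\rho)^k\ge1-\beta\ge1/2$. All terms of $Y_t$ are nonnegative, so

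$$Y_t\ge\frac{\rho\eta}2\,e^{-(\kappa-1)L}\;\mathbb E_{\pi\sim\nu(h_t)}S(\pi).$$

Averaging (B.2) over $\pi$ finishes the proof. □

### B.5. Proof of Lemma 6.5

For a history $h$ ending in $z_j$, let $\Delta(h)$ be the agent's suboptimality. Let $g_j(h)$ be the probability of completing the remaining $n-j$ steps cleanly, with $g_n=1$. Define

$$A_n=0,\qquad A_j=\frac cq\max\Big\{1,\frac{A_{j+1}}\epsilon\Big\}+\gamma A_{j+1}.$$

We prove by backward induction that

$$\Delta(h)\ge A_jg_j(h)\qquad\text{and}\qquad g_j(h)\max\{1,A_j/\epsilon\}\le1 .$$

Both claims hold for $j=n$. For $j<n$, let $p$ be the probability of climbing at $h$, and let $h'$ be the history after a successful climb. Then $g_j(h)\le pq\,g_{j+1}(h')$. By (3.1) and the two induction hypotheses,

$$\Delta(h)\ge p\big(c+\gamma q\Delta(h')\big)\ge p\,g_{j+1}(h')\Big(c\max\Big\{1,\frac{A_{j+1}}\epsilon\Big\}+\gamma qA_{j+1}\Big)\ge A_jg_j(h).$$

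If $g_j(h)>0$, then $\Delta(h)\le\epsilon$, which gives the second claim.

The recursion implies $A_j\ge c+\gamma A_{j+1}$, so $A_{n-k}\ge cH(1-\gamma^k)$. It also implies $A_j\ge(\gamma+c/(q\epsilon))A_{j+1}$. Apply this at the remaining $n-k$ levels and use $g_0\le\epsilon/A_0$. □

## C. Auxiliary Lemmas

**Lemma C.1.** The triangular discrimination has the following properties.

(a) $\mathrm{TV}(p,p')\le\sqrt{\chi(p,p')/2}$.

(b) $|\chi(p,\bar p)-\chi(p',\bar p)|\le4\,\mathrm{TV}(p,p')$.

(c) Let $\mathbb P,\mathbb P'$ be laws of a finite sequence of discrete variables, generated by conditional kernels $p_k,p'_k$. Then $\chi(\mathbb P,\mathbb P')\le4\,\mathbb E_{\mathbb P}\sum_k\chi(p_k,p'_k)$.

*Proof.* Part (a) is the Cauchy–Schwarz inequality. For (b), the derivative of $(y-y')^2/(y+y')$ in $y$ lies in $[-3,1]$.

For (c), work under $\mathbb P$. Let $\ell_k=p'_k/p_k$, evaluated at the $k$-th variable, and let $W_k=\ell_1\cdots\ell_k$. For $W,\ell\ge0$,

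$$\frac1{1+W\ell}-\frac1{1+W}=\frac{W(1-\ell)}{(1+W)^2}+\frac{W^2(1-\ell)^2}{(1+W)^2(1+W\ell)} .$$

Since $1+W\ell\ge\min\{1,W\}(1+\ell)$, the last term is at most $(1-\ell)^2/(1+\ell)$. Take $W=W_{k-1}$ and $\ell=\ell_k$. The conditional mean of the first term on the right is at most the $p'_k$-mass of $\{p_k=0\}$. The conditional mean of the whole increment is therefore at most $\chi(p_k,p'_k)$. Sum over $k$ and use the identity

$$\chi(\mathbb P,\mathbb P')=4\Big(\mathbb E_{\mathbb P}\frac1{1+W_{\rm final}}-\frac12\Big).\qquad\square$$

**Lemma C.2.** Let $\kappa_0=\log(\gamma+(1-\gamma)/\eta)/\log(1/\gamma)$.

(a) $\max\{1,\kappa_0\}\le\kappa(\gamma,\eta)\le\min\{1+\kappa_0,1/\eta\}$. For fixed $\eta$, $\kappa(\gamma,\eta)\to1/\eta$ as $\gamma\to1$.

(b) If $\eta<\gamma$, then $\kappa(\gamma,\eta)>1$ and the supremum is attained.

(c) If $\eta'<\eta$, then $\kappa(\gamma,\eta')\le\kappa(\gamma,\eta)+H\log(\eta/\eta')$.

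*Proof.* The ratio in (3.2) equals $\kappa_0$ at $x=1/\gamma$ and tends to $1$ as $x\to\infty$. In (B.3), $F$ is concave with $F(0)=0$, so $F(y)/y$ is nonincreasing. This gives $\kappa\le1+\kappa_0$. Bernoulli's inequality $1+(x-1)/\eta\le x^{1/\eta}$ gives $\kappa\le1/\eta$. For the limit, fix $x>1$, let $\gamma\to1$, and then let $x\to1$.

If $\eta<\gamma$, the ratio exceeds $1$ for large $x$. It is continuous and tends to $1$, which proves (b).

For (c), replacing $\eta$ by $\eta'$ raises the numerator by at most $\log(\eta/\eta')$, and the denominator is at least $1/H$. □

**Lemma C.3.** Let $\Phi_t\ge0$ be adapted, with $\Phi_1=\log J$ and $e^{\Phi_t}$ a supermartingale. For an integer $m\ge1$, let $X_t=\Phi_t-\mathbb E_t\Phi_{t+m}$. Then $X_t\ge0$, and with probability at least $1-\delta$,

$$\sum_{t\ge1}X_t\le3m\log\frac{2J}\delta\Big\lceil\log_2\frac2\delta\Big\rceil .$$

*Proof.* By Jensen's inequality $\Phi_t$ is a supermartingale, so $0\le X_t\le\Phi_t$. Telescoping gives $\mathbb E_t\sum_{t'\ge t}X_{t'}\le m\Phi_t$.

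Let $b=\log(2J/\delta)$ and $X'_t=X_t\mathbb 1\{\max_{t'\le t}\Phi_{t'}\le b\}$. By Ville's inequality, $X'_t=X_t$ for all $t$ with probability at least $1-\delta/2$. Moreover, $X'_t\le b$ and $\mathbb E_t\sum_{t'\ge t}X'_{t'}\le mb$.

Split time into blocks, closing a block as soon as its sum of $X'_t$ exceeds $2mb$. Every block has sum at most $3mb$. By Markov's inequality, each block closes with conditional probability at most $1/2$. Hence, with probability at least $1-\delta/2$, fewer than $\lceil\log_2(2/\delta)\rceil$ blocks close. A union bound completes the proof. □
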